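# UNIFORM TAIL ESTIMATES FOR SUMS OF I.I.D. RANDOM VECTORS WITH ARBITRARY TAILS, IN ALMOST LINEAR DIMENSION, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of $n\ge2$ independent identically distributed vectors in $\mathbb R^d$, with no assumption on their law. We construct a shifted compound Poisson vector $Z$ such that, for every Borel convex set $A$ with $p=\mathbf P(S_n\notin A)>0$,
$$\frac{\mathbf P(Z\notin A)}{\mathbf P(S_n\notin A)}=1+O(\delta),\qquad \delta=(d/n)^{1/4}\sqrt{\log n\,\log(n/p)},$$
provided that $\delta$ is below an absolute constant. This is a Cramér-type theorem valid uniformly over all distributions. We also obtain Kolmogorov's uniform limit theorem over all convex sets for $d=o(n/\log^4n)$.

For $d\ge2$, examples show that the admissible range of dimensions and tail probabilities is exact up to logarithmic factors, whichever infinitely divisible approximation is used. We do not claim that the exponent $1/4$ is optimal.

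## 1. Introduction. Notations. Statement of problem.

Let $\xi,\xi_1,\xi_2,\dots$ be independent vectors in $\mathbb R^d$ with a common law $F$. The sum $S_m=\xi_1+\dots+\xi_m$ has law $F^m$; products of laws are convolutions. Put $e(\lambda F)=e^{-\lambda}\sum_k\lambda^kF^k/k!$. Throughout, $n\ge2$.

Let $N$ be an independent Poisson variable with mean $n$. The *accompanying vector* with centre $a\in\mathbb R^d$ is the infinitely divisible vector
$$Z=na+\sum_{i=1}^N(\xi_i-a).\tag{1.1}$$

We compare tails down to a level $\varepsilon=e^{-L}$ by means of the distance
$$\Delta_L(\mu,\nu)=\sup_A\left|\log\frac{T_\mu(A)}{T_\nu(A)}\right|,\qquad T_\mu(A)=\mu(\mathbb R^d\setminus A)+\varepsilon,\tag{1.2}$$
where $A$ runs over Borel convex sets. Closed sets suffice, by approximation from inside with convex hulls of compact sets. This distance satisfies the triangle inequality and is invariant under invertible affine maps. It does not increase when both laws are convolved with a third.

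**Our aim is to bound $\Delta_L(F^n,\operatorname{Law}Z)$ uniformly over all $F$, and to find for which $d$ and $L$ such a bound is possible.**

The answer is governed by $dL^2/n$. For $L\ge\log n$, the distance is small whenever $dL^2\log^2n/n$ is small (Theorem 4.1). If $d\ge2$, $C_0\log n\le L\le n$ and $dL^2\ge C_0n$, then some $F^n$ is far from every infinitely divisible law (Theorem 5.1).

Ostrovsky and Sirota [1] estimate tails of normed sums uniformly in $n$, treating heavy, intermediate, moderate and superheavy tails separately. They pass to compound Poisson sums in their Example 4.5, and they seek simultaneous confidence regions for Monte-Carlo integrals. This suggests looking for one approximation that covers all tails and all convex regions with small relative error.

Relative error theorems go back to Cramér [2]; see [3] for heavy tails. They assume moments or regularity of the tail. Estimates uniform in $F$ have concerned the absolute error. For $d=1$ they begin with Kolmogorov [4]. Le Cam [5] obtained the rate $n^{-1/3}$ with the laws (1.1), and Arak found the best rate $n^{-2/3}$ for general infinitely divisible laws; see [6]. Presman [7] treated multivariate distribution functions, with a constant depending on $d$.

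Götze and Zaitsev [8] treat polyhedra, with constants depending on the number of faces, and ask for an extension to arbitrary convex sets. Zaitsev [9] compares $F^n$ and $F^{n+1}$ on all convex sets, with a constant depending on $F$. Gaussian approximation on convex sets, under moment assumptions, is studied in [10], [11].

The paper is organized as follows. Section 2 bounds the mass of a sum near a convex surface. Sections 3 and 4 treat bounded and arbitrary summands. Section 5 contains the lower bounds, and Sections 6 and 7 give applications and remarks.

The letters $c,C$ denote positive absolute constants, and $B$ is the closed Euclidean unit ball. In Sections 2–4 we assume
$$L\ge\log n,\qquad \ell:=\sqrt{d/n},\qquad \delta:=\sqrt{\ell L\log n}\le c_0,\tag{1.3}$$
with $c_0$ a sufficiently small absolute constant. Then $n$ is large, $d<n$, and
$$\varepsilon\le1/n,\qquad n^{-1/2}\le\ell\le\delta^2,\qquad \sqrt d\,L\le\delta^2\sqrt n .$$
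An event is *negligible* if its probability is at most $\varepsilon^{10}$. This holds for any event of probability at most $n^Ce^{-c/\ell}$. A variable bounded by $n^5$ contributes at most $\varepsilon n^{-4}$ on a negligible event, and such contributions are absorbed in the estimates below.

We use four standard inequalities.

- **(F)** [12] A martingale starting at zero, with increments bounded by $b$ and predictable variation at most $V$, satisfies $\mathbf P(|M|\ge t)\le2\exp(-t^2/(2V+2bt/3))$.
- **(M)** [13] Let $H$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with $\mathbf EH=\mu I$. Then $\mu I/2\preceq H\preceq2\mu I$ with probability at least $1-2de^{-\mu/(8b)}$.
- **(H)** [14, Theorem 9.21] A polynomial $Q$ of degree two in independent symmetric signs satisfies $\|Q\|_r\le(r-1)\|Q\|_2$ for $r\ge2$.
- **(V)** For probability measures $\mu,\pi$ and bounded $f$, we have $\int f\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\int e^fd\pi$.

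## 2. Auxiliary result: sums near a convex surface.

For a closed convex set $A$, put $A^{-w}=\{z:z+wB\subset A\}$. The cases $A=\emptyset$ and $A=\mathbb R^d$ will always be trivial. Otherwise define the signed distance
$$\Phi(z)=\max_{|v|=1}\Big(\langle v,z\rangle-\sup_{y\in A}\langle v,y\rangle\Big),$$
and let $v(z)$ be a measurably chosen maximizer. The function $\Phi$ is 1-Lipschitz, $A=\{\Phi\le0\}$, and
$$\Phi(z+y)\ge\Phi(z)+\langle v(z),y\rangle,\qquad |v(z)|=1.\tag{2.1}$$
Consequently $\{\Phi\le t\}^{-w}=\{\Phi\le t-w\}$.

**Theorem 2.1.** *Assume (1.3). Let $m\le2n$, $y_i\in\mathbb R^d$, $s_i\in[0,1]$ and $u_i=s_iy_i$, where*
$$\sum_{i=1}^m u_iu_i^{\top}=I,\qquad |u_i|^2\le64\ell .$$
*Let $S=\sum x_iy_i$ with independent symmetric signs $x_i$. Then, for every closed convex $A$,*
$$\mathbf P(S\notin A^{-w})+\varepsilon\le e^{C\delta}\big(\mathbf P(S\notin A)+\varepsilon\big)\tag{2.2}$$
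*with $w=1/n$. If all $s_i=1$, the same holds with $w=n^{-1/4}$.*

This is a discrete counterpart of Ball's bound on Gaussian surface area [15]. Related Littlewood–Offord inequalities appear in [16], [17]. Step 1 below uses Gaussian smoothing as in Audibert and Catoni [18]. Step 2 is a weighted variant of the monotonicity argument behind Kane's theorem [19].

**Proof.** *Step 1. Monotone substitutes for $t|t|$.* Let $b$ run over the numbers $2^jw\le8\sqrt\ell$, $j\ge1$. There are at most $C\log n$ of them, and $\sum b^2\le C\ell\le1$.

Let $\eta$ be a standard Gaussian vector and put $\sigma_b=b/(64\sqrt{\ell\log n})$. Then
$$\mathbf P(\sigma_b|\langle\eta,u_i\rangle|>b/2)\le n^{-3}.$$
Define
$$\chi_b(t)=\operatorname{sign}(t)\,1_{\{|t|>b\}},\qquad 
\phi_i(t)=\sum_b b^2\,\mathbf E\chi_b(t+\sigma_b\langle\eta,u_i\rangle).$$
Every term of $\phi_i$ is odd and nondecreasing. Moreover,
$$\phi_i(w)\le n^{-3},\qquad \phi_i(t)\ge t^2/20\quad\text{for }4w\le t\le8\sqrt\ell.\tag{2.3}$$
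For the second bound, keep only the term with $t/4<b\le t/2$. For every unit vector $v$,
$$\sum_{i,b}b^2\,\mathbf P\big(|\langle v+\sigma_b\eta,u_i\rangle|>b\big)
\le\sum_i\ \sum_{b<2|\langle v,u_i\rangle|}b^2+mn^{-3}\le7.\tag{2.4}$$

Put
$$f_b(z)=\delta\sum_i x_i\chi_b(\langle z,u_i\rangle)-\frac{\delta^2}2\sum_i\chi_b(\langle z,u_i\rangle)^2 .$$
For fixed $z$ we have $\mathbf E_xe^{f_b(z)}\le1$. By Markov's inequality, outside a negligible set of signs, $\mathbf E_\eta e^{f_b(\sigma_b\eta)}\le\varepsilon^{-11}$ for all $b$.

Apply (V) to the laws of $v+\sigma_b\eta$ and $\sigma_b\eta$, whose relative entropy is $1/(2\sigma_b^2)$. Multiply by $b^2$, sum over $b$, and use (2.4):
$$\delta\sum_i x_i\phi_i(\langle v,u_i\rangle)\le\tfrac72\delta^2+C\ell(\log^2n+L)\le C\delta^2.$$
We may replace $v$ by $-v$. Hence, outside a negligible event,
$$\sup_{|v|=1}\Big|\sum_i x_i\phi_i(\langle v,u_i\rangle)\Big|\le C\delta.\tag{2.5}$$

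*Step 2. Large steps.* Fix $t\in\mathbb R$ and write
$$G(t)=\mathbf P(\Phi(S)>t)+\varepsilon,\qquad 
\mathcal E=\{t<\Phi(S)\le t+w\},\qquad 
\tau_i=x_i\langle v(S),u_i\rangle .$$
Note that $\sum\tau_i^2=1$. Let $x^i$ be $x$ with its $i$th sign reversed. Regard $\Psi=(\Phi(S)-t)_+$ and $\theta_i=\tau_i1_{\{\Phi(S)>t\}}$ as functions of $x$. By (2.1),
$$2\theta_i(x)\ge s_i\big(\Psi(x)-\Psi(x^i)\big).$$
Therefore $\theta_i(x)+\theta_i(x^i)\ge0$ for all $x$, and $\theta_i(x^i)\ge-w$ for $x\in\mathcal E$. It follows that
$$\phi_i(\theta_i(x))+\phi_i(\theta_i(x^i))\ge1_{\mathcal E}\big(\phi_i(\tau_i)_+-n^{-3}\big).$$

Put $R=\sum_i\phi_i(\theta_i)$. Summing over $i$ and taking expectations gives
$$2\,\mathbf ER\ge\mathbf E\,1_{\mathcal E}\Big(\tfrac12\sum_i|\phi_i(\tau_i)|+\tfrac12R-mn^{-3}\Big).$$
The variable $R$ vanishes unless $\Phi(S)>t$. By (2.4) and (2.5), $\mathbf E|R|\le C\delta G(t)$. Now (2.3) gives
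$$\mathbf E\,1_{\mathcal E}\sum_{i:\,|\tau_i|\ge4w}\tau_i^2\le C\delta\,G(t).\tag{2.6}$$

*Step 3. Small steps.* We claim that
$$\mathbf E\,1_{\mathcal E}\sum_{i:\,|\tau_i|<4w}\tau_i^2\le C\delta\,G(t-8w).\tag{2.7}$$
For $w=1/n$ the sum is at most $32/n$, so this is clear.

Suppose that all $s_i=1$ and $w=n^{-1/4}$, and put $\rho=w/\delta$. Let $h$ be the $C^1$ function that vanishes up to $t-8w$, has $h''=1/(w\rho)$ on $(t-8w,t+9w)$, has $h''=-17/\rho^2$ on the next interval of length $\rho$, and is constant afterwards. It is nondecreasing, and $0\le h\le C$. For $f(x)=h(\Phi(S))$, inequality (2.1) and Taylor's formula give
$$f(x^i)-f(x)\ge-2h'(\Phi(S))\tau_i
+\frac{2\tau_i^2}{w\rho}1_{\mathcal E}1_{\{|\tau_i|<4w\}}
-\frac{34\tau_i^2}{\rho^2}1_{\{\Phi(S)>t-8w\}}.\tag{2.8}$$

We weight these inequalities by $r_i=1-x_i\langle y_i,S\rangle$. The linear terms cancel, because $\sum_i r_ix_iy_i=S-S=0$. On the other hand, the change of variable $x\to x^i$ gives
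$$\mathbf E\sum_i r_i\big(f(x^i)-f(x)\big)=2\,\mathbf E fQ,\qquad 
Q=\sum_{i\ne j}x_ix_j\langle y_i,y_j\rangle.\tag{2.9}$$

Since $\sum_j\langle y_i,y_j\rangle^2=|y_i|^2\le64\ell$, (F) shows that all $r_i$ lie in $[1/2,3/2]$ outside a negligible event. Also $\mathbf EQ^2\le2d$. By (H) with $r=10L$, outside a negligible event,
$$|Q|\le C\sqrt d\,L\le C\rho^{-2}.$$
As $f$ vanishes unless $\Phi(S)>t-8w$, (2.8) and (2.9) yield
$$\frac1{w\rho}\,\mathbf E\,1_{\mathcal E}\sum_{i:\,|\tau_i|<4w}\tau_i^2\le C\rho^{-2}G(t-8w).$$
This is (2.7).

*Step 4. Conclusion.* Adding (2.6) and (2.7), we obtain
$$G(t)-G(t+w)\le C\delta\,G(t-8w)\qquad\text{for all }t.$$
The function $G$ is constant near $-\infty$. We argue by induction along $w\mathbb Z$. If no earlier step has reduced $G$ by more than half, then $G(t-8w)\le2^8G(t)$, and so
$$G(t+w)\ge(1-2^8C\delta)G(t)\ge G(t)/2 .$$
This bound therefore holds at every step. Taking $t=-w$ proves (2.2). ∎

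Put $\psi(y)=y\min(1,\sqrt\ell/|y|)$, and let $\xi'$ be an independent copy of $\xi$.

**Corollary 2.1.** *Assume (1.3), and let $n/2\le m\le2n$. Then (2.2) holds for $S_m$ with $w=1/n$ if*
$$n\,\mathbf E\,\psi(\xi-\xi')\psi(\xi-\xi')^{\top}=I,\tag{2.10}$$
*and with $w=n^{-1/4}$ if*
$$\mathbf E\xi=0,\qquad n\,\mathbf E\xi\xi^{\top}=I,\qquad |\xi|^2\le4\ell.\tag{2.11}$$

**Proof.** With $y_i=(\xi_i-\xi_i')/2$, the sum $S_m$ has the law of $\sum(\xi_i+\xi_i')/2+\sum x_iy_i$. Take $u_i=\psi(2y_i)/2$ in the first case and $u_i=y_i$ in the second.

By (M), $H=\sum u_iu_i^{\top}\succeq I/16$ outside a negligible event. Condition on the pairs $(\xi_i,\xi_i')$ and apply Theorem 2.1 after the linear map $H^{-1/2}$. Since $H^{1/2}B\supset B/4$, averaging gives (2.2) with $w/4$ in place of $w$. Apply this bound four times. ∎

## 3. Main result: bounded summands.

**Theorem 3.1.** *Assume (1.3) and (2.11). For all integers $m,k\in[n/2,3n/2]$,*
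$$\Delta_L(F^m,F^k)\le C\delta\Big(1+\frac{|m-k|}{\sqrt n}\Big).\tag{3.1}$$

The proof uses exchangeability in the manner of Stein's method, but makes no Gaussian approximation.

**Proof.** Fix $n/2\le m\le2n$, and put $Q=\sum_{i\ne j\le m+1}\langle\xi_i,\xi_j\rangle$. Each of the following bounds holds outside a negligible event:
$$|\langle\xi_{m+1},S_m\rangle|\le\tfrac18,\qquad 
\sum_{i\le m}\xi_i\xi_i^{\top}\preceq4I,\qquad 
|Q|\le C\sqrt d\,L.\tag{3.2}$$
The first follows from (F), conditionally on $\xi_{m+1}$: the terms are bounded by $4\ell$ and their total variance is at most $8\ell$. The second follows from (M).

For the third, (F) applied to each coordinate shows that $|S_j|^2\le CdL$ for all $j\le m$, except with probability $\varepsilon^{11}$. On that event $Q/2$ equals the martingale
$$\sum_{j\le m+1}\langle\xi_j,S_{j-1}\rangle1_{\{|S_{j-1}|^2\le CdL\}}.$$
Its increments are at most $C\sqrt d$ and its predictable variation is at most $CdL$. Apply (F) again.

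Now fix a closed convex $A$ and put $w=n^{-1/4}$. Choose a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[w,\infty)$, and $|h''|\le C/w^2$. Define
$$f=h(\Phi),\qquad g=h'(\Phi)v,\qquad 
\omega=\frac{C\,1_{\{\Phi>0\}}}{\max(w,\Phi)^2}.$$
Then
$$R(z,y):=f(z+y)-f(z)-\langle g(z),y\rangle+\omega(z)\langle v(z),y\rangle^2\ge0.\tag{3.3}$$
This is trivial when $\Phi(z)\le0$. When $0<\Phi(z)\le2w$, it follows from (2.1) and Taylor's formula. When $\Phi(z)>2w$, we have $f(z+y)=1$ unless $|\langle v(z),y\rangle|\ge\Phi(z)/2$.

Put $p_m=\mathbf Ef(S_m)+\varepsilon$ and $D_m=p_{m+1}-p_m$. Corollary 2.1, applied to the sublevel sets of $\Phi$, gives
$$p_m\le T_{F^m}(A)\le e^{C\delta}p_m.\tag{3.4}$$
It also gives $\mathbf P(jw<\Phi(S_m)\le(j+1)w)\le C\delta p_m$ for every $j\ge0$. Summing over $j$, we get
$$\mathbf E\omega(S_m)\le C\delta\sqrt n\,p_m .$$

Let $\kappa=C\delta/\sqrt n$, with $C$ sufficiently large, and let $J_m=\mathbf E\langle g(S_m),S_m\rangle$. We use (3.3) in three ways.

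*Adding a summand.* The inequality $\mathbf ER(S_m,\xi_{m+1})\ge0$ gives
$$D_m\ge-\kappa p_m.\tag{3.5}$$

*Removing a summand.* The inequality $\sum_{i\le m}\mathbf ER(S_m,-\xi_i)\ge0$, together with the matrix bound in (3.2), gives
$$mD_{m-1}\le J_m+n\kappa p_m.\tag{3.6}$$

*Adding a weighted summand.* Multiply $R(S_m,\xi_{m+1})$ by $W=\frac18+\langle\xi_{m+1},S_m\rangle$. This weight lies in $[0,\frac14]$ outside a negligible event. By centring, isotropy and exchangeability,
$$\mathbf E\,W\langle g(S_m),\xi_{m+1}\rangle=\frac{J_m}n,\qquad
\mathbf E\,W\big(f(S_{m+1})-f(S_m)\big)=\frac{D_m}8+\frac{\mathbf Ef(S_{m+1})Q}{m+1}.$$
The bounds on $Q$ and $\mathbf E\omega$ now give
$$J_m\le nD_m/8+n\kappa(p_m+p_{m+1}).\tag{3.7}$$

Combine (3.6) and (3.7), using $n/m\le2$ and $p_{m+1}=p_m+D_m$. The result is
$$D_{m-1}\le\tfrac13(D_m)_++6\kappa p_m,\qquad n/2\le m\le2n.\tag{3.8}$$

Suppose that $D_{m-1}>18\kappa p_m$ for some $m\in[n/2,3n/2]$. Then (3.8) gives $D_m\ge2D_{m-1}$. Hence
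$$18\kappa p_{m+1}=18\kappa p_m+18\kappa D_m<D_m,$$
so the supposition holds for $m+1$ as well. Iterating, we find $D_{2n}\ge2^{n/2}\kappa\varepsilon>1$, because $L\le\sqrt n$. This contradicts $0\le f\le1$.

Together with (3.5), this proves $|\log(p_m/p_{m-1})|\le C\kappa$ for consecutive indices in $[n/2,3n/2]$. Sum these bounds and use (3.4). ∎

## 4. Main result: arbitrary tails.

**Theorem 4.1.** *There are absolute constants $c_0,C>0$ with the following property. For every $n\ge2$, every $d\ge1$ and every law $F$ on $\mathbb R^d$, there is a centre $a=a(F,n)$ such that the vector (1.1) satisfies*
$$\Delta_L(F^n,\operatorname{Law}Z)\le C\,(d/n)^{1/4}\sqrt{L\log n}\tag{4.1}$$
*simultaneously for all $L\ge\log n$ with $(d/n)^{1/4}\sqrt{L\log n}\le c_0$. If $F$ is symmetric, one can take $a=0$.*

We follow the Kolmogorov–Le Cam decomposition into ordinary and rare summands. The coordinates in Step 1 come from an M-estimator of scatter [20]. Step 2 adapts the outlier removal of Dunagan and Vempala [21].

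**Proof.** We may assume that (1.3) holds for $L=\log n$, since otherwise there is nothing to prove. Until Step 5, let $F$ have a bounded density with compact support.

*Step 1. Choice of coordinates.* Put $Y=\xi-\xi'$ and $\Lambda(r)=\int_0^r\min(t,\ell/t)\,dt$. On invertible matrices consider
$$\mathcal J(M)=n\,\mathbf E\Lambda(|MY|)-\log|\det M|.$$
The projections of $Y$ on unit vectors have uniformly bounded densities. Hence $\mathbf E\log|MY|\ge\log\|M\|-O_F(1)$. Since $\Lambda(r)\ge\ell\log(r/\sqrt\ell)$,
$$\mathcal J(M)\ge(n\ell-d)\log\|M\|-O_{F,n}(1).$$
Here $n\ell>d$. Also $\mathcal J(M)\ge-\log|\det M|$. Thus $\mathcal J$ attains its minimum.

After a linear change of coordinates the minimizer is $I$. Differentiation at $I$ gives (2.10). Taking traces, $n\,\mathbf E\min(|Y|^2,\ell)=d$. So some point $x_0$ satisfies $n\,\mathbf E\min(|\xi-x_0|^2,\ell)\le d$.

Let $K_0=x_0+\sqrt\ell B$. If $F$ is symmetric, replace this set by $K_0\cap(-K_0)$. In both cases, since $d/(n\ell)=\ell$,
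$$1-F(K_0)\le2\ell,\qquad n\int_{K_0}|x-x_0|^2\,dF\le d.\tag{4.2}$$

*Step 2. Removal of outliers.* Put $\gamma=n^{-6}$. Given $K_j$, let $a_j$ be the conditional mean of $F$ on $K_j$, and define
$$\Sigma_j=\gamma I+n\int_{K_j}(x-a_j)(x-a_j)^{\top}dF,$$
$$K_{j+1}=\{x\in K_j:\ |\Sigma_j^{-1/2}(x-a_j)|^2\le\ell\}.$$
A second moment matrix is smallest about the mean. Therefore $\Sigma_{j+1}\preceq\Sigma_j-R_j$, where
$$R_j=n\int_{K_j\setminus K_{j+1}}(x-a_j)(x-a_j)^{\top}dF.$$
By concavity of $\log\det$,
$$\log\det\Sigma_j-\log\det\Sigma_{j+1}\ge\operatorname{tr}(\Sigma_j^{-1}R_j)\ge n\ell\,F(K_j\setminus K_{j+1}).$$
We have $\det\Sigma_0\le2^d$ by (4.2), and $\det\Sigma_j\ge\gamma^d$. Summing over $j$, we find that $K=\bigcap K_j$ satisfies
$$q:=1-F(K)\le2\ell+\ell\log(2/\gamma)\le C\delta^2/L.\tag{4.3}$$
The same estimate shows at each stage that $F(K_j)\ge1/2$, so the construction never breaks down.

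The $a_j$ and $\Sigma_j$ converge to the corresponding quantities $a$ and $\Sigma$ for $K$, and $|\Sigma^{-1/2}(x-a)|^2\le\ell$ on $K$. This $a$ is our centre. It does not depend on $L$, and it is zero in the symmetric case. Translate $F$ so that $a=0$. We must now compare $F^n$ with $e(nF)$.

*Step 3. A small perturbation.* Let $\zeta$ be uniform on $\{-1,1\}^d$ and independent of $\xi$. Let $\widetilde F$ be the law of
$$\xi+1_{\{\xi\in K\}}\sqrt{\frac{\gamma}{n(1-q)}}\ \zeta .$$
Write $\widetilde F=(1-q)U+qV$, according to whether $\xi\in K$.

The law $U$ has mean zero and covariance $\Sigma/(n(1-q))$. Its image under $\sqrt{1-q}\,\Sigma^{-1/2}$ is supported in the ball of radius $\sqrt\ell+\sqrt{d/n}\le2\sqrt\ell$. That image satisfies (2.11), so (3.1) holds for $U$.

For $m\le2n$, the perturbation moves $S_m$ by at most $4n^{-2}\le1/n$. Since $\Phi$ is 1-Lipschitz, the first part of Corollary 2.1 gives $\Delta_L(F^m,\widetilde F^m)\le C\delta$ for $n/2\le m\le2n$. The event $N\notin[n/2,2n]$ is negligible. Hence
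$$\Delta_L(F^n,\widetilde F^n)+\Delta_L\big(e(nF),e(n\widetilde F)\big)\le C\delta.\tag{4.4}$$

*Step 4. The numbers of summands.* Let $b_j$ be the binomial probabilities with parameters $(n,q)$, and let $\pi_j$ be the Poisson probabilities with mean $nq$. Then
$$\widetilde F^n=\sum_j b_j\,V^jU^{n-j},\qquad 
e(n\widetilde F)=\sum_j\pi_j\,V^j\,e\big(n(1-q)U\big).\tag{4.5}$$
By Bernstein's inequality and (4.3), the indices with $|j-nq|>C\delta\sqrt n$ have negligible mass in both sums. Fix one of the remaining indices $j$.

Let $N'$ be Poisson with mean $n(1-q)$. Stirling's formula gives
$$\frac{b_j}{\pi_j}=\frac{\mathbf P(N'=n-j)}{\mathbf P(N=n)}
=\exp O\Big(\frac{1+j+(j-nq)^2}{n}\Big)=e^{O(\delta^2)}.\tag{4.6}$$
Moreover, $\mathbf E\exp(|N'-n+j|/\sqrt n)\le C$, and the event $N'\notin[n/2,3n/2]$ is negligible. Averaging the tail ratios in (3.1) over $N'$, we obtain
$$\Delta_L\big(U^{n-j},\,e(n(1-q)U)\big)\le C\delta.$$
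Convolve with $V^j$ and insert this bound and (4.6) into (4.5). We get $\Delta_L(\widetilde F^n,e(n\widetilde F))\le C\delta$. With (4.4), this proves (4.1).

*Step 5. General $F$.* Take laws $F_k$ with bounded densities and compact supports that converge weakly to $F$. Take them symmetric if $F$ is symmetric. Let $a^{(k)}$ and $Z^{(k)}$ be their centres and accompanying vectors.

The centres are bounded. Indeed, choose a ball $A$ with $F_k^n(A)\ge1-1/n$ for all $k$. By (4.1) with $L=\log n$, we have $\mathbf P(Z^{(k)}\notin A)\le4/n$. If $|a^{(k)}|\to\infty$ along a subsequence, then (1.1) would give $\limsup\mathbf P(Z^{(k)}\in A)\le\mathbf P(N=n)\le1/2$ along it, a contradiction.

Pass to a subsequence with $a^{(k)}\to a$. Both laws in (4.1) then converge weakly. For a closed convex $A$, the sets $A+tB$ are continuity sets for both limits for all but countably many $t>0$. Pass to the limit for such $t$, and then let $t\downarrow0$. ∎

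**Corollary 4.1 (relative error).** *Let $A$ be Borel convex with $p=\mathbf P(S_n\notin A)>0$. If $\delta=(d/n)^{1/4}\sqrt{\log n\,\log(n/p)}\le c_0$, then*
$$\big|\mathbf P(Z\notin A)/p-1\big|\le C\delta .$$

**Proof.** Take $L=\log(n/p)$, so that $\varepsilon\le p$. ∎

**Corollary 4.2 (absolute error).** *For all $F$, $d$ and $n\ge2$, with the supremum over Borel convex sets,*
$$\sup_A|\mathbf P(S_n\in A)-\mathbf P(Z\in A)|\le C(d/n)^{1/4}\log n .$$

**Proof.** Take $L=\log n$. If (1.3) fails, the bound is trivial. ∎

## 5. Exactness of the range.

In this section (1.3) is not assumed, and $e_1,\dots,e_d$ is the standard basis.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, if*
$$d\ge2,\qquad C_0\log n\le L\le n,\qquad dL^2\ge C_0n,$$
*then some law $F$ on $\{0,e_1,\dots,e_d\}$ satisfies $\Delta_L(F^n,D)>1$ for every infinitely divisible law $D$.*

**Proof.** We take $C_0$ large throughout. Let $k$ be the largest even integer not exceeding $\min(d,4n/L)$. Give each of $e_1,\dots,e_k$ mass $L/(8n)$, and put the remaining mass at zero. With $\theta=kL/(8n)$,
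$$\theta\le1/2,\qquad n\theta\ge L/4,\qquad \theta L\ge C_0/16 .$$

Suppose that $Y$ has an infinitely divisible law $D$ with $\Delta_L(F^n,D)\le1$. We show that its coordinates must be essentially positively dependent, which conflicts with the negative dependence of multinomial counts.

For $j\le k$ we have $\mathbf P(S_n(j)=0)\ge e^{-L/4}$. Testing on half-spaces gives
$$\mathbf P(Y_j<0)\le e^{1-L},\qquad \mathbf P(Y_j\le0)\ge e^{-L/3}.$$
Thus $Y_j$ has an atom. An infinitely divisible law with an atom has no Gaussian part and has finite Lévy measure [22, Theorem 27.4]. Hence $(Y_1,\dots,Y_k)$ is a shifted compound Poisson vector.

Let $\beta$ be the minimum of $1$ and the rate of jumps with negative $j$th coordinate. Split off a Poisson number $M$ of these jumps, with mean $\beta$. Adding one such jump shows that
$$\mathbf P(Y_j<0,\,M=i+1)\ge\frac\beta{i+1}\,\mathbf P(Y_j\le0,\,M=i).$$
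Sum over $i\le L$ and use $\mathbf P(M>L)\le Ce^{-L}$. This gives $\beta\le e^{-L/2}$.

Deleting all jumps that have a negative coordinate therefore changes $(Y_1,\dots,Y_k)$ with probability at most $ke^{-L/2}\le e^{-L/3}$. After this deletion, let $R_1$ and $R_2$ be the positive parts of the sums of the first and the last $k/2$ coordinates. Both are increasing functions of a Poisson process.

Decreasing events of a Poisson process are positively correlated [23, Theorem 20.4]. So, for $0\le t\le n$,
$$\int_0^t\mathbf P(R_1+R_2\le s)\,ds
=\int_0^t\mathbf P(R_1\le s,\,R_2\le t-s)\,ds
\ge\int_0^t\mathbf P(R_1\le s)\,\mathbf P(R_2\le t-s)\,ds .$$
The equality holds because both sides equal $\mathbf E(t-R_1-R_2)_+$.

Let $W\sim\operatorname{Bin}(n,\theta)$ and $W'\sim\operatorname{Bin}(2n,\theta/2)$. Applying $\Delta_L\le1$ to half-spaces in the first and last integrals, we obtain
$$e^{-2}\,\mathbf E(t-W')_+\le e\,\mathbf E(t-W)_++Cne^{-L/3}.\tag{5.1}$$

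Take $t=n\theta-x$ with $x=\sqrt{n\theta L}/20$. The elementary binomial bound
$$\mathbf P(W'=i)\ge\frac1{2n+1}\exp\Big(-\frac{(i-n\theta)^2}{n\theta(1-\theta/2)}\Big),$$
used at $i=\lfloor t\rfloor-1$, gives $\mathbf E(t-W')_+\ge e^{-L/10}$.

For $r(i)=\mathbf P(W=i)/\mathbf P(W'=i)$ and $i\le n\theta$,
$$\frac{r(i+1)}{r(i)}=1+\frac{n\theta-i}{(2n-i)(1-\theta)}\ge1+\frac{n\theta-i}{2n}.$$
By the Berry–Esseen theorem, $\mathbf P(n\theta-x/2\le W'\le n\theta)\ge1/4$. Monotonicity of $r$ then gives $r(\lceil n\theta-x/2\rceil)\le4$. Hence, for $i\le t$,
$$r(i)\le4\big(1+x/(4n)\big)^{-x/2}\le4e^{-c\theta L}.$$
Dividing (5.1) by $\mathbf E(t-W')_+$ yields $e^{-2}\le4e^{1-c\theta L}+Cne^{-L/5}$. This is false for large $C_0$. ∎

The range of dimensions in Corollary 4.2 is also exact up to logarithms.

**Theorem 5.2.** *Let $d\ge100n$, and let $F$ be uniform on $\{e_1,\dots,e_d\}$. For every infinitely divisible $D$ there is a hyperplane $A$ with $|F^n(A)-D(A)|>1/100$.*

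**Proof.** Suppose not, and let $Y$ have law $D$. Then $\mathbf P(Y_j=0)\ge0.98$ for every $j$, and $\mathbf P(\sum_jY_j=n)\ge0.99$.

A real infinitely divisible law with an atom of mass at least $0.98$ has a characteristic function of modulus at least $0.96$. By the Lévy–Khintchine formula it has no Gaussian part. Averaging that formula over long intervals shows that its jump rate is at most $-\log0.96<0.05$. The atom must therefore lie at its drift.

It follows that $Y$ is compound Poisson with zero drift, while $\sum_jY_j$ has drift $n$. This is impossible. ∎

## 6. Applications.

**A. Real summands.** Let $d=1$ and $L_n=o(\sqrt n/\log n)$. By Corollary 4.1,
$$\frac{\mathbf P(Z>x)}{\mathbf P(S_n>x)}\longrightarrow1$$
uniformly over all $F$ and all $x$ with $\mathbf P(S_n>x)\ge e^{-L_n}$. The law $F$ may change with $n$. This covers all four tail regimes of [1], and no norming sequence is needed.

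**B. Tails of norms.** Let $F$ be symmetric and $d\log^4n\le cn$. Take $L$ to be a small constant multiple of $\sqrt{n/d}/\log n$. For every norm and every $x$,
$$\mathbf P(\|S_N\|>x)\le2\,\mathbf P(\|S_n\|>x)+\exp\big(-c\sqrt{n/d}/\log n\big),$$
and the same holds with $N$ and $n$ interchanged. This is a comparison in the direction written in [1, (4.10)]. Some additive term is necessary, since $S_N$ is unbounded for bounded nonzero summands.

**C. The Monte-Carlo method.** Suppose that $d$ absolutely convergent integrals $I(v)=\int f(v,y)\,\nu(dy)$, $v=1,\dots,d$, are estimated from one sample of size $n$ from the probability measure $\nu$. Let $I_n=S_n/n$ be the vector of estimates. Let $A$ be a Borel convex set with $\mathbf P(Z/n-I\notin A)=\alpha>0$. If $\delta=(d/n)^{1/4}\sqrt{\log n\,\log(n/\alpha)}\le c_0$, then
$$\mathbf P(I_n-I\notin A)=\alpha\,(1+O(\delta)).$$
The variances may be infinite. The law of $Z$ depends on the integrands, so this reduces calibration to a compound Poisson calculation; it does not estimate that law from the sample.

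## 7. Concluding remarks.

**A. What remains open.** A factor $\log^2n$ separates the conditions of Theorems 4.1 and 5.1, and Theorem 5.1 does not cover $d=1$. For polyhedra with a fixed number of faces, the absolute errors in [8] decrease faster in $n$ than ours. We have not extended those rates to all convex sets.

**B. Small sets.** The relative estimate concerns the probability of falling outside a convex set. It does not extend to small probabilities of falling inside one. For symmetric signs and odd $n$, we have $\mathbf P(S_n=0)=0$, while $\mathbf P(S_N=0)$ has order $n^{-1/2}$.

## References

1. E. Ostrovsky, L. Sirota. Non-improved uniform tail estimates for normed sums of independent random variables with heavy tails, with applications. arXiv, 2011.
2. H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités, 1938. English translation: arXiv:1802.05988.
3. S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979).
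4. A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* 1 (1956).
5. L. Le Cam. On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, Springer, 1965.
6. T. V. Arak, A. Yu. Zaitsev. *Uniform limit theorems for sums of independent random variables.* Proc. Steklov Inst. Math. 174 (1988).
7. E. L. Presman. On a multidimensional version of the Kolmogorov uniform theorem. *Theory Probab. Appl.* 18 (1973).
8. F. Götze, A. Yu. Zaitsev. Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.
9. A. Yu. Zaitsev. Estimates of stability with respect to the number of summands for distributions of successive sums of independent identically distributed vectors. arXiv:2310.20283.
10. V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113 (2003).
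11. M. Zhilova. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
12. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).
13. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
14. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
15. K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10 (1993).
16. R. O'Donnell, R. A. Servedio, L.-Y. Tan. Fooling polytopes. *J. ACM* 69 (2022).
17. J. Fox, M. Kwan, H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.* 51 (2023).
18. J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.* 39 (2011).
19. D. M. Kane. The average sensitivity of an intersection of half spaces. arXiv:1309.2987.
20. R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4 (1976).
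21. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68 (2004).
22. K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.
23. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
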